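# The Most Separable I.I.D. Topic Models Obey a Gumbel Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— A topic matrix is $\lambda$-approximately separable if every topic has a novel word, one that is at least $1/\lambda$ times as likely under that topic as under any other. Ding, Ishwar and Saligrama showed that $K$ independent Dirichlet topics have this property with high probability once the vocabulary size $W$ is large enough, and noted that their method extends to other priors. We determine how much a change of prior can gain. For any $\lambda\in(0,1)$, the largest probability of approximate separability, over all priors from which the topics are drawn i.i.d., is $\exp(-Ke^{-\pi^2W/(6K)})+o(1)$ as $K\to\infty$, uniformly in $W$. If $\lambda=K^{-u}$ and novel words must have probability above $K^{-v}$, for fixed $u,v>0$, the same law holds with $\pi^2/6$ replaced by a constant that depends only on $\lceil v/u\rceil$. We also find the optimal probability for i.i.d. latent rankings. The main step shows that a prior cannot gain by making topics lose their novel words together.**

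## I. Introduction

Topic models such as Latent Dirichlet Allocation [1] describe each document as a mixture of $K$ distributions over $W$ words. Estimating these distributions is hard in general. Efficient algorithms with guarantees are available when the topic matrix is *separable*, meaning that each topic has a word of its own [2, 3].

Ding, Ishwar and Saligrama [4] argued that this condition is typical. They proved that i.i.d. $\mathrm{Dir}(\beta_0)$ topics are $\lambda$-approximately separable with high probability when $W/\log W$ exceeds a quantity of the form $K(K+O(1/\lambda))^{\beta_0K}$. They anticipated similar results for other priors and for ranking models. A matrix designed by hand is separable with only $K$ words, but independently drawn topics cannot coordinate. How likely can separability be if the prior is chosen as favorably as possible?

In this paper we answer this question up to an additive error that vanishes as $K\to\infty$. For i.i.d. topics and any $\lambda\in(0,1)$, the optimal probability follows a Gumbel law centered at $W=(6/\pi^2)K\ln K$. The upper bound allows arbitrary dependence among the entries of a topic, and an explicit prior attains it. We obtain laws of the same form for exact separability, for polynomially small $\lambda$ with a polynomial floor on novel-word probabilities, and for i.i.d. rankings.

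The closest earlier work is in group testing, where a topic without an exactly novel word corresponds to a "disguised" defective item. For $\lambda=0$, the leading-order threshold $K\ln K/(\ln2)^2$ is essentially due to Coja-Oghlan et al. [5], with matching designs in [6]. We borrow degree truncation from [5], and the combination of positive correlation with averaging from [5, 7, 8]. Those arguments concern binary matrices and do not determine the probability inside the critical window. For that we must show that failures cannot be made to cluster, which is the purpose of Lemmas 1–3. For $\lambda>0$, our question is an average-case relative of Spencer's scrambling families of orders [9], and the stratified ranks in our constructions resemble those of SuperMinHash [10].

Section II sets up the model. Section III states and proves the main theorem. Section IV discusses its consequences and treats rankings.

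## II. Separable Topic Models with General Priors

A *prior* $\Pi$ is any distribution on the probability vectors in $\mathbb R^W$. It may depend on all the parameters. The $K$ columns of the topic matrix $\boldsymbol\beta$ are drawn i.i.d. from $\Pi$. The way documents are then generated plays no role.

*Definition 1:* (**$(\lambda,p)$-separability**) Let $\lambda,p\in[0,1)$. Word $w$ is *novel* for topic $k$ if $\beta_{w,k}>p$ and $\beta_{w,l}\le\lambda\beta_{w,k}$ for all $l\ne k$. The matrix is $(\lambda,p)$-separable if every topic has a novel word.

The case $p=0$ is the definition in [4]. A floor $p$ is used in [2], because a novel word helps only if it is observed. We study
$$P^*=\sup_\Pi\ \Pr(\boldsymbol\beta\text{ is }(\lambda,p)\text{-separable}).$$

Let $g(t)=-\ln(1-e^{-t})$. The answer involves the largest area of an $L$-step staircase under $g$:
$$c_L=\sup_{0=t_0<t_1<\dots<t_L}\ \sum_{i=1}^L(t_i-t_{i-1})g(t_i),\qquad c_\infty=\int_0^\infty g=\frac{\pi^2}{6}.\tag{1}$$
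We have $c_1=(\ln2)^2$, attained at $t_1=\ln 2$, and $c_L\uparrow c_\infty$. Table I shows the resulting thresholds.

| Requirement | $L$ | Optimal $W/(K\ln K)$ |
|---|---|---|
| $\lambda=0$, $p=0$ | 1 | $1/(\ln 2)^2\approx2.08$ |
| $\lambda=1/K$, $p=1/K^2$ | 2 | $\approx1.37$ (numerical) |
| $0<\lambda<1$, $p=0$ | $\infty$ | $6/\pi^2\approx0.61$ |

TABLE I. Vocabulary size needed by the best prior as $K\to\infty$.

## III. Limits of Separability

Write $\ell=\ln K$, $\lambda^0=1$ and $\lambda^\infty=0$.

*Theorem 1:* Fix $L\in\{1,2,\dots,\infty\}$. The following hold as $K\to\infty$, uniformly in $W$, $\lambda$ and $p$.

(a) If $p\ge\lambda^L$, then
$$P^*\le\exp\left(-Ke^{-c_LW/K}\right)+o(1).$$

(b) Suppose that $L<\infty$, $\lambda^{L-1}>0$ and $p\le\lambda^{L-1}/\ell^2$, or that $L=\infty$ and $p=0<\lambda$. Then
$$P^*\ge\exp\left(-Ke^{-c_LW/K}\right)-o(1).$$

The idea behind (a) is that each word contributes at most $c_L$ to an exponent shared among $K$ topics. This forces about $\mu=Ke^{-c_LW/K}$ topics to fail on average. To beat $e^{-\mu}$, a prior would have to make topics fail together. We show that this requires many words that duplicate one another, which wastes more than it gains.

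We use four standard facts.

- **Harris** [11, Thm. 2.15]. Increasing functions of independent variables have nonnegative covariance.
- **Efron–Stein** [11, Thm. 3.1]. If $F$ is a function of independent variables and $F_i$ does not depend on the $i$-th, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.
- **Negative association** [12]. Permute fixed vectors independently and uniformly. Let $E_w$ be the event that at least one of them exceeds a given threshold at coordinate $w$. Then $\Pr(\bigcap_w E_w)\le\prod_w\Pr(E_w)$ over any set of distinct coordinates.
- **Poisson identity.** For independent Poisson variables $\eta(z)$ with means $\nu(z)$, we have $\mathbb E[\eta(z)f(\eta)]=\nu(z)\mathbb Ef(\eta+e_z)$.

We also use that $e^tg(t)$ is decreasing, and that
$$e^{-t}\le g(t)\le\ln(1+1/t),\qquad -tg'(t)=\frac t{e^t-1}\le(1+t)e^{-t}\le1.\tag{2}$$

Adding unused words shows that $P^*$ is nondecreasing in $W$. The target function is also monotone, and is close to $0$ or $1$ when $|c_LW/K-\ell|$ is large. It therefore suffices to treat $c_LW/K=\ell+O(1)$. Throughout, $K$ is sufficiently large.

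### A. The upper bound

*Proof of Theorem 1(a):* Put
$$T=4\ell,\quad D=40\ell^4,\quad\Lambda=(\ln\ell)^3,\quad b=0.01\ln\ell,\quad\delta=\Lambda^{-5}.$$

**Step 1: Types.** Give each topic a *type* $x$ as follows. Set $x_w=i$ if its entry at $w$ lies in $(\lambda^i,\lambda^{i-1}]$ for an integer $1\le i\le L$, and set $x_w=\infty$ otherwise. We regard $\Pi$ as a distribution on this countable set of types. A novel word must have $x_w<\infty$, and must satisfy $x_w<y_w$ for the type $y$ of every other topic.

Call $w$ *active* for $x$ if $x_w<\infty$ and $\Pi\{y:y_w\le x_w\}\le T/K$. If $w$ is active for $x$ and $y_w\le x_w$, then $w$ is active for $y$. Each word is active for a set of types of mass at most $T/K$.

Since $W\le10K\ell$, a type has at most $40\ell^2$ active words on average. Hence there is a finite set $\mathcal X$ of types of positive mass, each with at most $D$ active words, such that $\Pi(\mathcal X)\ge1-2\ell^{-2}$.

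Let $W_0$ be an upper bound on the number of words that are active for some member of $\mathcal X$, and put $\mu=Ke^{-c_LW_0/K}$. Here we take $W_0=W$. For use in Section IV-D, note that the proof needs only
$$W\le10K\ell,\qquad c_LW_0/K=\ell+O(1).\tag{3}$$

**Step 2: Poissonization.** Set aside $m=\lfloor K/\ell^2\rfloor$ topics as *probes*. Extend the others to an infinite i.i.d. sequence. Its first $N$ terms form the *base*, where $N$ is an independent Poisson variable with mean $n=K(1-2\ell^{-2})$. With probability $1-o(1)$:

- $N\le K-m$, so the base consists of actual topics;
- for every $w$ and finite $i$ with $\Pi\{y_w\le i\}>T/K$, at least two base topics have $y_w\le i$.

For the second claim it suffices to check the least such $i$ for each $w$, and that check fails with probability $O(\ell K^{-3})$. Call the joint event $\mathcal E$. On $\mathcal E$, only active words can be novel.

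Let $\eta(x)$ count the base topics of type $x\in\mathcal X$. These counts are independent Poisson variables with means $\nu(x)=n\Pi(x)$. A subset of $\mathcal X$ is *hit* if it contains a point of $\eta$, and *empty* otherwise. For $x\in\mathcal X$ and $w$ active for $x$, define
$$U_w(x)=\{y\in\mathcal X:y_w\le x_w\},\qquad t_w(x)=\nu(U_w(x))\le T,\qquad G(x)=\sum_wg(t_w(x)).$$
Such sums always run over active words. Say that $x$ is *covered* if all its sets $U_w(x)$ are hit, and let $q(x)$ be the probability of this. By Harris, $q(x)\ge e^{-G(x)}$.

For a fixed $w$, let $t_1<\dots<t_j$ be the distinct values of $t_w(x)$. Then $j\le L$, and the types with value $t_i$ have $\nu$-mass $t_i-t_{i-1}$. With $\omega(t)=t^{-1/2}e^{-t/2}$, which is decreasing and integrable, it follows that
$$\sum_{x\in\mathcal X}\Pi(x)G(x)\le\frac{c_LW_0}{n},\qquad\sum_{x\in\mathcal X}\Pi(x)\sum_w\omega(t_w(x))=O(\ell).\tag{4}$$

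**Step 3: Reduction to nearly optimal priors.** Let $F$ be the $\Pi$-mass of the covered types. Let $\Delta_y$ be the decrease in $F$ when $\eta(y)$ is set to zero.

If this change uncovers $x$, then $y$ was the only type present in some $U_w(x)$, and $w$ is active for $y$. Thus $\Delta_y\le DT/K$ and $\sum_y\Delta_y\le DF$. Efron–Stein gives $\operatorname{Var}F\le D^2T\,\mathbb EF/K$.

On $\mathcal E$, a covered probe has no novel word. By Chebyshev's inequality,
$$\Pr(\text{separable})\le o(1)+\frac{4D^2T}{K\,\mathbb EF}+e^{-m\mathbb EF/2}.$$
This is $o(1)$ if $K\,\mathbb EF>\ell^{10}$. So assume from now on that $\mathbb EF=\sum_x\Pi(x)q(x)\le\ell^{10}/K$. Jensen's inequality and (4) then show that the Harris bound is nearly tight on average:
$$\sum_{x\in\mathcal X}\Pi(x)\big(G(x)+\ln q(x)\big)\le11\ln\ell.\tag{5}$$

Call $x\in\mathcal X$ *regular* if
$$q(x)\le\ell^{12}/K,\qquad G(x)\le\ell+\Lambda,\qquad\sum_w\omega(t_w(x))\le\Lambda\ell.\tag{6}$$
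The first condition fails on $\Pi$-mass at most $\ell^{-2}$. Where it holds, $G-\ell+12\ln\ell$ is nonnegative, and by (4) its $\Pi$-integral over that set is $O(\ln\ell)$. Markov's inequality and (4) now show that the irregular types have mass $O((\ln\ell)^{-2})$.

**Step 4: Structure.** Call an active word $w$ *short* for $x$ if $t_w(x)\le b$. The *weight* of a set $U$ is $g(\nu(U))$. A *skeleton* is a family of at most $\ell^5$ pairwise disjoint sets whose total weight is within $\ell^{0.996}$ of $\ell$, and which satisfies $\sum_U\omega(\nu(U))\le2\Lambda\ell$. The next three lemmas are proved in Section III-C.

*Lemma 1:* For each regular $x$ there are a set $H_x\subseteq\mathcal X$ and a skeleton $\{U'_w(x)\}$, indexed by some of the short words of $x$, with the following properties.

1. $x\in H_x$ and $\nu(H_x)\le\ell^{-100}$. Each $z\notin H_x$ lies in $U_w(x)$ for at most $\ell^{0.02}$ short words $w$.
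2. $U'_w(x)\subseteq U_w(x)\setminus H_x$ and $\nu(U_w(x)\setminus U'_w(x))\le\ell^{-1/2}$.
3. Let $A_x$ be the event that $U_w(x)\setminus H_x$ is hit for every active $w$, and that at most $\ell^{0.99}$ skeleton sets are empty. Then $\Pr(A_x)\ge(1-o(1))e^{-G(x)}$, uniformly in $x$.

*Lemma 2:* Let $\mathcal U,\mathcal V$ be skeletons. Suppose there is no matching of $\ell/\ln\ell$ or more pairs $(U,V)\in\mathcal U\times\mathcal V$ with $\nu(U\triangle V)\le\delta/2$. Then the probability that each skeleton has at most $2\ell^{0.99}$ empty sets is at most $e^{-\sqrt\ell}/K$.

*Lemma 3:* One can mark at most $2K\ell^{0.53}$ words as *spoiled* so that the following holds. Call an unspoiled short word $w$ of $x$ *echoed* if $\nu(U_w(x)\triangle U_v(y))\le\delta$ for some $y\in\mathcal X$ and some unspoiled short word $v\ne w$ of $y$. Then each word is echoed for a set of types of $\nu$-mass at most $9\delta$.

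Call $x$ *good* if it is regular, has at most $\ell^{0.6}$ spoiled short words, and has at most $\ell/\Lambda$ echoed words. The $\Pi$-averages of these two counts are $O(b\ell^{0.53})$ and $O(\delta\ell)$. So the good types have mass $\theta=1-O((\ln\ell)^{-2})$.

Let $x,y$ be good, with $y\notin H_x$ and $x\notin H_y$. We claim that their skeletons satisfy the hypothesis of Lemma 2. Consider a matching as in that lemma. A matched pair indexed by $(w,v)$ has $\nu(U_w(x)\triangle U_v(y))\le\delta$. There are three cases.

- If $w=v$, then $y\in U_w(x)$ or $x\in U_w(y)$. This accounts for at most $2\ell^{0.02}$ pairs.
- At most $2\ell^{0.6}$ pairs involve a spoiled word.
- In every other pair, $w$ is echoed for $x$. This accounts for at most $\ell/\Lambda$ pairs.

The total is less than $\ell/\ln\ell$, which proves the claim.

**Step 5: Poisson approximation.** For good $x$, let $B_x=\{\eta(x)\ge1\}\cap A_x$. This event is increasing. Since $x\in H_x$, it prevents separability on $\mathcal E$, and
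$$\Pr(B_x)=(1-e^{-\nu(x)})\Pr(A_x)\ge(1-o(1))\nu(x)e^{-G(x)}.$$
Apart from mass $3\ell^{-2}$, the types that are not good lie in $\mathcal X$ and have $G\ge\ell-12\ln\ell$. By (3) and (4),
$$\sum_{x\text{ good}}\Pi(x)G(x)\le\frac{c_LW_0}n-(1-\theta-3\ell^{-2})(\ell-12\ln\ell)=\theta\,\frac{c_LW_0}K+o(1).$$
Jensen's inequality gives $\sum_x\Pr(B_x)\ge\mu-o(1)$.

Next we use an inequality of Newman's type [13]:
$$\Pr(\text{no }B_x\text{ occurs})\le\prod_x(1-\Pr(B_x))+\sum_{x\ne y}\operatorname{Cov}(\mathbf 1_{B_x},\mathbf 1_{B_y}).\tag{7}$$
To see this, order the events. The function $\sum_{i<j}\mathbf 1_{B_i}-\mathbf 1_{\cup_{i<j}B_i}$ is increasing, so Harris gives $\operatorname{Cov}(\mathbf 1_{\cup_{i<j}B_i},\mathbf 1_{B_j})\le\sum_{i<j}\operatorname{Cov}(\mathbf 1_{B_i},\mathbf 1_{B_j})$. Induction on $j$ yields (7). It remains to show that the covariances sum to $o(1)$.

If $y\in H_x$, then $A_x$ depends on neither $\eta(x)$ nor $\eta(y)$. Hence $\Pr(B_x\cap B_y)\le\nu(x)\nu(y)q(x)$. These pairs, and those with $x\in H_y$, contribute $O(\ell^{12-100})$.

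For any other pair, let $\mathcal N(x)=\bigcup_wU_w(x)$, which contains $x$. Given that $\mathcal N(x)\cap\mathcal N(y)$ is not hit, $B_x$ and $B_y$ are independent and no more likely than before. Therefore
$$\operatorname{Cov}(\mathbf 1_{B_x},\mathbf 1_{B_y})\le\sum_{z\in\mathcal N(x)\cap\mathcal N(y)}\Pr(B_x\cap B_y\cap\{\eta(z)\ge1\}).$$
Deleting the types $x,y,z$ empties at most three sets of each skeleton. By Lemma 2, the summand is at most
$$\frac{e^{-\sqrt\ell}}K\prod_{u\in\{x,y,z\}}\nu(u),$$
where the product is over distinct elements. For each $z$ we have $\nu\{x:z\in\mathcal N(x)\}\le DT$. The sum over $x,y,z$ is thus at most $3(DT)^2e^{-\sqrt\ell}=o(1)$.

By (7), $\Pr(\text{separable})\le e^{-\mu}+o(1)$. ■

### B. Optimal priors

*Proof of Theorem 1(b):* Put $\rho=W/K=\Theta(\ell)$, $\mu=Ke^{-c_L\rho}$ and $K_1=\lfloor K+2K^{2/3}\rfloor$. Let $q_1$ be the probability that a draw from $\Pi$ has no novel word against $K_1$ further draws. We claim that it suffices to find a finitely supported prior with
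$$\max_x\Pi(x)=o(1/K),\qquad Kq_1\le\mu+o(1).\tag{8}$$

Indeed, draw a Poisson number $N$ of topics with mean $n=K+K^{2/3}$. Let $E_x$ be the increasing event that some sampled copy of the vector $x$ has no novel word. Each $\Pr(E_x)$ is $o(1)$. The Poisson identity gives
$$\sum_x\Pr(E_x)\le n\big(q_1+\Pr(N>K_1)\big)\le\mu+o(1).$$
By Harris, the sample is separable with probability at least $\prod_x(1-\Pr(E_x))\ge e^{-\mu}-o(1)$. The claim follows because $\Pr(N\ge K)\to1$ and deleting topics preserves separability.

**Finite $L$.** The staircase area $\Phi(t)$ in (1) extends continuously to $0\le t_1\le\dots\le t_L\le\infty$. A degenerate staircase can be enlarged by adding a step. So the maximum is attained at an interior point $t^*$, where $\nabla\Phi=0$.

Let $s_i$ be the integer nearest to $\rho t_i^*$, with $s_0=0$. Take the vector that has $s_i-s_{i-1}$ entries equal to $\lambda^{i-1}$ for each $i\le L$, and zeros elsewhere. Normalize it and permute it uniformly. Since $s_L<\ell^2$, all its nonzero entries exceed $p$.

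A word at level $i$ is novel unless another topic has it at level at most $i$. Negative association and (2) give
$$q_1\le\prod_{i=1}^L\left(1-(1-s_i/W)^{K_1}\right)^{s_i-s_{i-1}}=e^{-\rho\Phi(s/\rho)+o(1)}.$$
Since $\Phi(s/\rho)=c_L-O(\rho^{-2})$, condition (8) holds.

**$L=\infty$.** Here we interleave several profiles to remove the rounding loss. Let $M=\lceil\ell\rceil$. Give each level $i=1,\dots,\lceil M\rho\ell\rceil$ the weight $g_i=g(i/(M\rho))$. Comparison with integrals shows that
$$\sum_ig_i\ge M\rho\pi^2/6-O(\ln\ell),\qquad\max_ig_i=O(\ln\ell),$$
and that the weights not exceeding $\ell^{-1/2}$ sum to $\Omega(M\sqrt\ell)$.

Assign the levels in order to $M$ groups, always choosing the currently lightest group, as in greedy scheduling [14]. The group totals always differ by $O(\ln\ell)$. So every group receives a weight not exceeding $\ell^{-1/2}$, and the final totals differ by at most $\ell^{-1/2}$. Each total is therefore at least $\rho\pi^2/6-o(1)$.

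To draw a topic, choose a group uniformly and place its levels at distinct uniformly random words among the first $W-1$. Level $i$ receives probability $(\lambda/2)^i$, and word $W$ receives the remainder. The atoms of this prior have mass $O(W^{-2})$.

Except with probability $K^{-2}$, each group is chosen by at most $(1+K^{-1/4})K/M$ of the $K_1$ other topics. Condition on such group choices. Together, these topics hold at most $(1+K^{-1/4})Ki/M$ entries of level at most $i$, and each holds $O(\ell^3)$ of them. A word at level $i$ is therefore novel with probability at least
$$\exp\left(-(1+2K^{-1/4})\frac{i}{M\rho}\right).$$
Negative association and (2) yield $q_1\le e^{-\rho\pi^2/6+o(1)}+K^{-2}$, which gives (8). ■

### C. Proofs of the lemmas

*Proof of Lemma 1:* We drop $x$ from the notation. By (6), $t_w\ge\ell^{-3}$, so every set has weight $O(\ln\ell)$. Call $w$ *tiny* if $t_w<\ell^{-0.1}$. Comparing $g$ with $\omega$ in (6) shows that:

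- the words that are not short have total weight at most $\ell^{0.995+o(1)}$;
- there are at most $\ell^{0.95+o(1)}$ tiny words.

*Points in many sets.* Let $h(z)=\sum_{w:z\in U_w}g(t_w)$ and $H=\{z:h(z)>\ell^{0.01}\}$. Then $x\in H$, because $h(x)=G\ge\ell-12\ln\ell$. A short word has weight at least $e^{-b}=\ell^{-0.01}$. So a point outside $H$ lies in the sets of at most $r=\ell^{0.02}$ short words.

After a point is added at $z$, Harris shows that $x$ is covered with probability at least $e^{-G+h(z)}$. The count $\eta(H)$ is Poisson with mean at most $DT\le\ell^6$. The Poisson identity gives
$$\nu(H)e^{-G+\ell^{0.01}}\le\mathbb E\big[\eta(H)\mathbf 1\{x\text{ covered}\}\big]\le\ell^7q+K^{-2}.$$
With (6), this proves property 1.

Put $\tilde U_w=U_w\setminus H$ and $\tilde t_w=\nu(\tilde U_w)$. By (2), these sets have total weight $G+o(1)$.

*Overlaps.* Number the short words $1,2,\dots$ and let $Y_i$ indicate that $\tilde U_i$ is empty. By Harris and (6), any subfamily $S$ is entirely hit with probability at most $e^{2\Lambda}\prod_{i\in S}(1-e^{-\tilde t_i})$. Set $s=1/(2r)$. Expanding each factor as $(1-s)+s(1-Y_i)$ gives
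$$\mathbb E\prod_i(1-sY_i)\le e^{2\Lambda}\prod_i(1-se^{-\tilde t_i}).\tag{9}$$

We now bound the left side from below. Let
$$F_k=\prod_{i<k}(1-sY_i),\qquad a_{ik}=\nu(\tilde U_i\cap\tilde U_k),\qquad o_k=\sum_{i<k}a_{ik}\le rb.$$
Let $\xi$ be $\eta$ with its points in $\tilde U_k$ removed.

Adding one point multiplies $F_k$ by at most $(1-s)^{-r}\le2$. For $V=\tilde U_i\setminus\tilde U_k$ we have $\mathbb E2^{\eta(V)}=e^{\nu(V)}$, and hence
$$\mathbb E[F_k(\xi)\mathbf 1\{V\text{ empty}\}]\ge e^{-2b}\,\mathbb EF_k(\xi).$$
Also $F_k(\eta)\ge F_k(\xi)(1+sJ)$, where $J$ counts the $i<k$ for which $\tilde U_i\setminus\tilde U_k$ is empty and $\tilde U_i\cap\tilde U_k$ is hit. Since $1-e^{-a_{ik}}\ge e^{-b}a_{ik}$,
$$\mathbb EF_k(\eta)\ge(1+u_k)\mathbb EF_k(\xi),\qquad u_k=se^{-3b}o_k\le1.$$
Consequently
$$\frac{\mathbb EF_{k+1}}{\mathbb EF_k}\ge1-\frac{se^{-\tilde t_k}}{1+u_k}\ge(1-se^{-\tilde t_k})\exp(se^{-b}u_k/4).$$
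Multiplying over $k$ and comparing with (9) gives $\sum_ko_k\le8\Lambda s^{-2}e^{4b}\le\ell^{0.09}$.

For short $w$, obtain $U'_w$ from $\tilde U_w$ by removing the sets of all other short words. Then
$$\sum_{w\text{ short}}\nu(\tilde U_w\setminus U'_w)\le2\ell^{0.09}.\tag{10}$$
Keep the short words that are not tiny and satisfy $\nu(U_w\setminus U'_w)\le\ell^{-1/2}$. The last condition excludes $O(\ell^{0.59})$ words. By (2), trimming multiplies the weight of a kept set by $1+O(\ell^{-0.4})$, and it at most doubles $\omega$. So the kept sets form a skeleton, and property 2 holds.

*The event $A_x$.* We use a resampling step in the spirit of [15]. Go through the active words in order. Whenever the current set $\tilde U_w$ is empty, add an independent Poisson sample on it, conditioned to be nonempty.

A single step maps the law $P$ of $\eta$ to $P(\cdot\mid\tilde U_w\text{ hit})\le e^{g(\tilde t_w)}P$. Markov kernels preserve inequalities between measures. Hence the final law satisfies $P'\le e^{G+o(1)}P$, and under $P'$ every $\tilde U_w$ is hit.

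Step $w$ adds points only if $\tilde U_w$ was initially empty. So the $P'$-expected count at $z$ is at most
$$\nu(z)\Big(1+\sum_{w:z\in\tilde U_w}\frac1{e^{\tilde t_w}-1}\Big).$$
A skeleton set $U'_v$ can be empty under $P'$ only if $\tilde U_v\setminus U'_v$ is hit. We sum the expected counts over these differences. Each tiny word contributes at most $r$. The remaining terms in the parentheses total $O(\ell^{0.11})$, by (2) and the definition of $H$. By (10), the expected number of empty skeleton sets is at most
$$r\ell^{0.95+o(1)}+O(\ell^{0.2})\le\ell^{0.98}.$$
Markov's inequality gives $P'(A_x)\ge1-\ell^{-0.01}$, and property 3 follows. ■

*Proof of Lemma 2:* There are $\exp(O(\ell^{0.99}\ln\ell))$ ways to discard at most $2\ell^{0.99}$ sets from each skeleton. Fix one, and keep the names $\mathcal U,\mathcal V$. Each set has weight $O(\ln\ell)$, so both total weights are still $\ell+O(\ell^{0.996})$. It suffices to prove
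$$\Pr(\text{all sets of }\mathcal U\text{ and }\mathcal V\text{ are hit})\le\exp\left(-\ell+O(\ell^{0.996})-\ell^{1-o(1)}\right).\tag{11}$$

Write $t_U=\nu(U)$, $\gamma=4\ln\Lambda$ and $\varepsilon=\Lambda^{-6}$. Call a set *central* if its measure lies in $[e^{-\gamma},\gamma]$. By the bound on $\sum\omega$, the noncentral sets have total weight $o(\ell)$. Say that $V$ *absorbs* a set $U$ of the other family if $\nu(U\setminus V)\le\varepsilon t_U$.

*In at least one family, the central sets that absorb nothing have weight at least $\ell/10$.* Suppose not. Map each absorbing central set to a set that it absorbs. By disjointness, this map is injective in both directions. By (2), each image has at least $1-o(1)$ times the weight of its preimage.

It follows that central sets $U\in\mathcal U$ of total weight at least $(0.8-o(1))\ell$ are absorbed by a central $V$ and themselves absorb a central $V'$. For these,
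$$\nu(V'\setminus V)\le2\varepsilon\gamma<e^{-\gamma}.$$
So $V'=V$ and $\nu(U\triangle V)\le2\varepsilon\gamma\le\delta/2$. Central sets have weight $O(\gamma)$, so we obtain a matching of $\Omega(\ell/\gamma)$ pairs. This contradicts the hypothesis.

By symmetry, let $\mathcal V_0\subseteq\mathcal V$ consist of central sets that absorb nothing, with total weight at least $\ell/10$. Let $C$ be the event that all of $\mathcal U$ is hit. Then $\Pr(C)=e^{-\ell+O(\ell^{0.996})}$.

*Given $C$, many sets of $\mathcal V_0$ are empty on average.* For $V\in\mathcal V_0$, disjointness of $\mathcal U$ gives
$$\Pr(V\text{ empty}\mid C)=e^{-t_V}\prod_U(1-\pi_{UV}),\qquad\pi_{UV}=\frac{e^{\nu(U\cap V)}-1}{e^{t_U}-1}\le1-\varepsilon.$$
By concavity of the logarithm, $1-\pi_{UV}\ge\varepsilon^{2\pi_{UV}}$. Disjointness of $\mathcal V$ gives
$$\sum_{V\in\mathcal V_0}e^{-t_V}\sum_U\pi_{UV}\le\sum_U\frac{t_U}{e^{t_U}-1}=O(\gamma\ell).$$
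Here we used (2) for $t_U\le\gamma$ and the bound on $\sum\omega$ for $t_U>\gamma$. Moreover $\sum_{\mathcal V_0}e^{-t_V}=\Omega(\ell/\gamma)$, because $e^tg(t)=O(\gamma)$ for central sets. Jensen's inequality with weights $e^{-t_V}$ gives
$$\sum_{V\in\mathcal V_0}\Pr(V\text{ empty}\mid C)\ge\Omega(\ell/\gamma)\,\varepsilon^{O(\gamma^2)}=\ell^{1-o(1)}.\tag{12}$$

*Hitting other sets does not help to hit $V$.* Let $E$ be an increasing event determined outside $V$. Suppose the points inside $V$ hit exactly the subfamily $\mathcal S\subseteq\mathcal U$. Then $C$ reduces to the event $C_{\mathcal S}$ that the points outside $V$ hit all of $\mathcal U\setminus\mathcal S$.

Now $C_\emptyset$ is the intersection of $C_{\mathcal S}$ with an increasing event independent of $C_{\mathcal S}$. Harris therefore gives $\Pr(E\mid C_\emptyset)\ge\Pr(E\mid C_{\mathcal S})$. Averaging over $\mathcal S$ and applying Bayes' rule,
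$$\Pr(V\text{ empty}\mid C\cap E)\ge\Pr(V\text{ empty}\mid C).$$

Apply this to each $V\in\mathcal V_0$ in turn, with $E$ the event that the preceding sets are hit. By (12), all of $\mathcal V_0$ is hit with conditional probability at most $\exp(-\ell^{1-o(1)})$. This proves (11). ■

*Proof of Lemma 3:* Define the *agreement* of two distinct words by
$$\alpha(w,v)=\sum_z\nu(z)\,\nu(U_w(z)\cap U_v(z)),$$
summing over the types $z$ for which both words are short. It is the mass of the pairs $(z,z')$ with $z'_w\le z_w$ and $z'_v\le z_v$, for such $z$.

If two sets of measure at most $b$ overlap in measure $a$, the events that they are hit have covariance at least $e^{-2b}a$. Take any collection of disjoint word pairs, and apply Harris to $q(z)$ with the events of each pair grouped together. With (5), this gives
$$\sum_{\text{pairs}}\alpha(w,v)\le2e^{2b}\sum_z\nu(z)\big(G(z)+\ln q(z)\big)\le K\ell^{0.03}.$$
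Choose a maximal disjoint collection of pairs with $\alpha\ge\ell^{-1/2}$, and mark its words as spoiled. There are at most $2K\ell^{0.53}$ of them. Any two unspoiled words have agreement below $\ell^{-1/2}=o(\delta^2)$.

Fix an unspoiled $w$. The types with $t_w<4\delta$ have mass at most $4\delta$. Among the other types for which $w$ is echoed, if there are any, let $x_1$ and $x_2$ have the lowest and highest level at $w$. Put $U_j=U_w(x_j)$. Let $V_j$ be a set that echoes $U_j$, and let $v_j$ be its word.

First, $v_1=v_2$. Otherwise consider $U_1\cap V_1\cap V_2$, which has mass at least $2\delta$. Any two of its points are weakly ordered in the same way by two of the words $w,v_1,v_2$. The three agreements would then sum to at least $2\delta^2$, which is impossible.

Second, $\nu(U_2\setminus U_1)\le3\delta$. Otherwise $(U_2\cap V_2)\setminus(U_1\cup V_1)$ has mass at least $\delta$. Both $w$ and $v_1$ place it after $U_1\cap V_1$, so $\alpha(w,v_1)\ge3\delta^2$.

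Third, the types tied with $x_1$ at $w$ have mass at most $2\delta$. Otherwise mass at least $\delta$ of them lies in $V_1$, so $\alpha(w,v_1)\ge\delta^2/2$.

Hence $w$ is echoed on mass at most $4\delta+3\delta+2\delta$. ■

## IV. Discussion and Implications

When both parts of Theorem 1 apply, the smallest vocabulary that allows a fixed success probability $\tau\in(0,1)$ is
$$W=\frac K{c_L}\Big(\ln K-\ln\ln\frac1\tau+o(1)\Big).$$

### A. Role of the prior

The bound in part (a) is uniform over priors. By conditioning, it also covers hierarchical models in which the topics are i.i.d. given shared hyper-parameters.

The method of [4] passes to a matrix with i.i.d. entries and produces the failure term $Ke^{-Wp_1}$, where $p_1$ is the probability that a row is novel for a given topic. A row is novel for at most one topic, so $p_1\le1/K$. That method therefore cannot go below $K\ln K$ words for any entry distribution. Dependence within a topic lowers the threshold to $(6/\pi^2)K\ln K$, and no further.

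### B. Role of $\lambda$ and $p$

For $p=0$, the limiting law is the same for every $\lambda\in(0,1)$. This includes the regime $\lambda\ll1/K$ singled out in [4]. At $\lambda=0$ the required vocabulary jumps by the factor $c_\infty/c_1\approx3.42$.

A floor on novel-word probabilities resolves this jump into steps. If $\lambda=K^{-u}$ and $p=K^{-v}$ with fixed $u,v>0$, both parts of Theorem 1 apply with $L=\lceil v/u\rceil$. If $\lambda\in(0,1)$ is fixed and $p=K^{-v}$, part (b) applies for every finite $L$, so the leading constant remains $6/\pi^2$.

### C. A finite example with benchmark parameters

The error term in part (a) decays very slowly, and our optimal priors are artificial. The constant $\pi^2/6$ also appears at realistic sizes for a familiar profile.

*Proposition 1:* Let $K\ge2$, $s>0$ and $\lambda\in(0,1)$. Let the topics be independent uniform permutations of the Zipf vector proportional to $(j^{-s})_{j\le W}$. With $W'=\lambda^{1/s}W$,
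$$\Pr(\text{not }(\lambda,0)\text{-separable})\le eK\Big(1+\frac{W'}{K-1}\Big)e^{-\pi^2W'/(6K)}.$$

*Proof:* A given other topic prevents the word of rank $j$ from being novel with probability at most $j/W'$. Let $\varphi(u)=-\ln(1-(1-u)_+^{K-1})$. By negative association, a topic fails with probability at most $\exp(-\sum_{j\ge1}\varphi(j/W'))$. Since $\varphi$ is nonincreasing, this sum is at least $W'\int_0^\infty\varphi-W'\int_0^{1/W'}\varphi$. We have
$$\int_0^\infty\varphi=\sum_{i\ge1}\frac1{i(i(K-1)+1)}\ge\frac{\pi^2}{6K}.$$
Also $\varphi(u)\le g((K-1)u)$, so (2) gives $W'\int_0^{1/W'}\varphi\le1+\ln(1+W'/(K-1))$. A union bound over topics completes the proof. ■

For the New York Times parameters in [4], namely $W=102{,}660$, $K=100$ and $\lambda=0.01$, the choice $s=1$ gives failure probability below $1.5\times10^{-4}$.

### D. Mixed membership ranking models

In the model of [16], the topics are rankings of $Q$ items. They are separable if each ranking has a pair $(i,j)$ such that it alone prefers $i$ to $j$. Uniformly random rankings have this property when $Q$ is large enough [17], and [18] gives a bound for Mallows components. Under the uniform prior, however, the probability is at most $Q^22^{-K}$, so exponentially many items are needed. The best prior needs only $Q\sim(2/\ln2)\sqrt{K\ln K}$.

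*Theorem 2:* As $K\to\infty$, uniformly in $Q$, the largest probability that $K$ i.i.d. rankings of $Q$ items are separable is
$$\exp\left(-Ke^{-(\ln2)^2Q^2/(4K)}\right)+o(1).$$

The effective vocabulary is thus $Q^2/4$, although there are $Q(Q-1)$ ordered pairs. The same count arises from Mantel's theorem in the deterministic problem of Balandraud, Queyranne and Tardella [19].

*Proof:* By monotonicity in $Q$, assume $c_1Q^2/(4K)=\ell+O(1)$.

*Upper bound.* Take the $W=Q(Q-1)\le10K\ell$ ordered pairs as words, with $L=1$. A ranking has level $1$ at $(i,j)$ if it prefers $i$ to $j$, and level $\infty$ otherwise. Draw an arc $i\to j$ if $(i,j)$ is active for some member of $\mathcal X$.

A random ranking agrees with a given arc with probability at most $T/K<1/3$. Every ranking agrees with some arc of any directed cycle. So there are no directed cycles of length two or three, and every triangle has the form $i\to j\to k$, $i\to k$.

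Charge such a triangle to $i\to k$, and choose $x\in\mathcal X$ for which this arc is active. For each middle vertex $j$, the ranking $x$ prefers $i$ to $j$ or $j$ to $k$. Each $j$ thus supplies a different active word of $x$, so an arc is charged at most $D$ times.

If the underlying graph has $A$ edges and degrees $d_i$, the usual triangle count gives
$$3DA\ge\sum_{\text{edges }ij}(d_i+d_j-Q)\ge\frac{4A^2}Q-AQ.$$
Hence $A\le W_0:=Q^2/4+QD$. Since $QD=o(K)$, condition (3) holds, and the proof of Theorem 1(a) gives the bound.

*Lower bound.* Take disjoint item sets $\mathcal A,\mathcal B$ of size $R=\lfloor Q/2\rfloor$, and always rank any leftover item last. Let $\rho=R^2/K$, and let $d$ be the integer nearest to $\rho\ln2$. Draw a uniform $j\in\mathcal B$ and a uniform $d$-subset $S\subseteq\mathcal A$. Rank the items in the block order
$$\mathcal A\setminus S,\quad j,\quad S,\quad\mathcal B\setminus\{j\},$$
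using a fixed order within blocks. For $i\in S$, the pair $(j,i)$ is novel unless another ranking draws the same $j$ and a set containing $i$.

Except with probability $K^{-2}$, at most $M=(1+\ell^{-2})K/R$ of $K_1$ other rankings draw the same $j$. Negative association and (2) give
$$q_1\le\left(1-(1-d/R)^M\right)^d+K^{-2}=e^{-d\,g(d/\rho)+o(1)}+K^{-2}.$$
Since $tg(t)$ is stationary at $\ln2$, we have $d\,g(d/\rho)=c_1Q^2/(4K)+o(1)$. The atoms have mass $o(1/K)$. So (8) holds, and the argument that follows it completes the proof. ■
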